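# A Short Proof of the Boolean Cost Bound for Cauchy Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the estimate of Pan and Tsigaridas for the Boolean complexity of solving a nonsingular Cauchy linear system of $n\ge2$ equations. The cost is $\mathcal O_B(n\lg^2n\,\mu(\lambda))$, where $\mu$ is the cost of integer multiplication. The input precision $\lambda$ depends on the output precision, the magnitude of the data and the separation of the knots. We scale the input once, after which every operand of the solver has norm at most 2. One elementary rounding lemma then replaces the separate precision analyses of polynomial multiplication, division, multipoint evaluation and summation of rational functions. All numbers have $\mathcal O(\lambda)$ bits, and the precision we need does not depend on the distance between the two sets of knots. The same lemma gives the precision and cost bounds of Pan and Tsigaridas for division by a monic polynomial.

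## 1. Introduction

Cauchy matrices $C(\mathbf s,\mathbf t)=(1/(s_i-t_j))_{i,j=0}^{n-1}$ and Vandermonde matrices $V_{\mathbf s}=(s_i^j)_{i,j=0}^{n-1}$ depend on only $\mathcal O(n)$ parameters, called knots. Computations with them are computations with polynomials and rational functions. Multiplication by $V_{\mathbf s}$ is multipoint evaluation, and multiplication by $V_{\mathbf s}^{-1}$ is interpolation. Solving a system with $C(\mathbf s,\mathbf t)$ is rational interpolation with prescribed poles. Each task takes nearly linear arithmetic time [11], but a bound on bit operations also requires control of the precision.

Boolean bounds for multipoint evaluation go back to Ritzmann [13]. Further bounds are due to Kirrinnis [6], van der Hoeven [5], and Kobel and Sagraloff [7, 8]. Moroz [10] uses them as a subroutine to do better at low precision. Pan and Tsigaridas extended such bounds to Cauchy linear systems [12, Theorem 26], keeping the length of all numbers of the order of the input precision.

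The analyses in [5–8, 12] follow the remainder tree of Moenck and Borodin [9], which divides polynomials at every node. They need a theorem on approximate division, and they carry norm and error bounds through the levels of the tree. The passage to Cauchy systems in [12] also uses complex interval arithmetic and a lower bound on the values of a polynomial near its roots.

We prove the theorem of Pan and Tsigaridas, with its explicit precision, as Corollary 11. We assume $n\ge2$ and a mild convention on the magnitude bounds, without which the statement fails (Remark 12). The corollary follows from Theorem 10, which needs less precision. The proof rests on three observations.

- The problem is homogeneous, so one scaling moves all knots into the disc of radius $1/(4n)$. Then every product of linear factors in the tree, and its reciprocal, has 1-norm below 2.
- If the tree carries truncated fractions instead of remainders, then passing from a node to its child is one multiplication. The reciprocal needed at the root takes $\mathcal O(\lg n)$ multiplications.
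- The solver thus consists of $\mathcal O(\lg n)$ rounds of products with operands of norm at most 2, and two rounds of scalar quotients. Such a round of products loses at most four bits, whatever it computes.

The ingredients are known. Evaluation through fractions is the transposed algorithm of Bostan, Lecerf and Schost [2], in the form of Bernstein's scaled remainder tree [1]. Knots of modulus $\mathcal O(1/n)$ appear in [13], and Kobel and Sagraloff scale to such a disc inside each division [7, Corollary 8]. The 1-norm is used in [6, 7, 14]. We compute the reciprocal by Goldschmidt's iteration [4] and multiply exactly by the transform of Schönhage and Strassen [15]. Our contribution is to combine these tools so that a single error estimate covers the whole solver. From the literature we use only the FFT and the cost of integer arithmetic.

**Notation.** $\mathcal O_B$ counts bit operations, and $\lg=\log_2$. Multiplying $\lambda$-bit integers costs $\mu(\lambda)\ge\lambda$. As usual, $\mu(\mathcal O(\lambda))=\mathcal O(\mu(\lambda))$, and integer division costs $\mathcal O_B(\mu(\lambda))$ [3, Chapter 9]. A $\lambda$-approximation has error at most $2^{-\lambda}$ in each entry or coefficient. Input approximations are dyadic numbers of $\mathcal O(\lambda)$ bits, and $\ell\ge0$ is the output precision. Throughout,
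$$n\ge2,\qquad k=\lfloor\lg n\rfloor+1,\qquad N=2^k,$$
so that $n<N$ and $2\le k\le2\lg n$.

## 2. Preliminaries

### 2.1 Norm bounds

We expand rational functions in decreasing powers of $x$. For $f=\sum_{j\le d}f_jx^j$ write
$$\|f\|=\sum_j|f_j|,\qquad [f]_u^v=\sum_{j=u}^vf_jx^j .$$
Then $\|fg\|\le\|f\|\,\|g\|$ and $\|[f]_u^v\|\le\|f\|$. If $f$ is a polynomial and $|a|\le1$, then $|f(a)|\le\|f\|$.

Call knots $a_0,\dots,a_{n-1}$ *small* if all $|a_i|\le1/(4n)$. For a set $I$ of indices write $p_I=\prod_{i\in I}(x-a_i)$.

**Lemma 1.** *(a) If the knots are small, then $\|p_I\|\le4/3$ for every $I$.*

*(b) Let $p$ be monic of degree $d$ with $\|p\|\le4/3$, and put $e=1-x^{-d}p$. Then $e$ has only negative powers of $x$, and*
$$\|e\|\le1/3,\qquad 1/p=x^{-d}\sum_{j\ge0}e^j,\qquad\|1/p\|\le3/2 .$$

*Proof.* For (a), $\|p_I\|\le(1+\frac1{4n})^n\le\exp(1/4)<4/3$. For (b), $\|e\|=\|p\|-1$, and we sum the geometric series. ∎

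### 2.2 Exact multiplication of two polynomials

Let $K\ge2$ be a power of two. Suppose that a commutative ring contains $1/2$ and an element $\omega$ with $\omega^{K/2}=-1$. Then the FFT computes any product of degree less than $K$ over this ring in $\mathcal O(K\lg K)$ ring operations [3, Section 8.2].

**Lemma 2.** *Two polynomials, each with at most $d=\mathcal O(\lambda)$ Gaussian integer coefficients of $\mathcal O(\lambda)$ bits, can be multiplied exactly in $\mathcal O_B(d\lg(2d)\,\mu(\lambda))$, using numbers of $\mathcal O(\lambda)$ bits.*

*Proof.* Separate real and imaginary parts. Take a power of two $K$ with $2d\le K<4d$. Take a multiple $L=\mathcal O(\lambda)$ of $K$ such that all coefficients of the product have modulus less than $2^{L-1}$. Apply the FFT in $\mathbb Z/(2^L+1)$ with $\omega=2^{2L/K}$. The residues determine the coefficients. ∎

### 2.3 Computing with fixed precision

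Fix a power of two $\delta\le1$. A *program* is a sequence of *rounds*, each consisting of steps of two kinds:

- a *product step* computes $[f_1g_1\pm f_2g_2]_u^v$, where $v-u\le n$;
- a *quotient step* computes $\delta f/g$, where $f$ and $g$ are scalars.

The operands are inputs, the constants $0$ and $x^j$, or results of earlier rounds. They are Laurent polynomials with prescribed ranges of exponents. The operands of one round have $\mathcal O(n)$ coefficients in total, counting repetitions.

The program is *bounded* on a given input if, **in exact arithmetic**, every operand has norm at most 2 and every divisor $g$ has $|g|\ge\delta$.

**Lemma 3 (Rounding).** *Let a bounded program have at most $D$ rounds, $m$ of which contain quotient steps. Assume that $\lambda\ge n$ and*
$$\varepsilon=16^D\delta^{-m}2^{-\lambda}\le1 .$$
*Given the inputs within $2^{-\lambda}$ in norm, we can compute all results within $\varepsilon$ in norm. The cost is $\mathcal O_B(Dn\lg n\,\mu(\lambda))$, and all numbers have $\mathcal O(\lambda)$ bits.*

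*Proof.* Apply each step to the approximate operands, and round the coefficients of its exact result to $\lceil\lambda\rceil+k$ fractional bits. A result has at most $N$ coefficients, so rounding changes it by at most $2^{-\lambda}$ in norm.

Let $\eta\ge2^{-\lambda}$ bound all errors before a round. We show that $16\eta$ bounds them after the round, or $16\eta/\delta$ if the round has quotient steps. Since $\varepsilon\le1$, induction lets us assume that this new bound is at most 1.

For a product,
$$\|\tilde f\tilde g-fg\|\le\|\tilde f-f\|\,\|\tilde g\|+\|f\|\,\|\tilde g-g\|\le3\eta+2\eta .$$
So a product step has error at most $11\eta$, rounding included. For a quotient, $\eta\le\delta/16$ gives $|\tilde g|\ge\delta/2$, and
$$\Big|\frac{\delta\tilde f}{\tilde g}-\frac{\delta f}{g}\Big|=\delta\,\frac{|(\tilde f-f)g-f(\tilde g-g)|}{|g\tilde g|}\le\frac{8\eta}{\delta}.$$
So a quotient step has error at most $9\eta/\delta$.

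The computed operands have norm at most 3, hence coefficients of $\mathcal O(\lambda)$ bits. A quotient step costs $\mathcal O_B(\mu(\lambda))$. By Lemma 2 a round costs $\mathcal O_B(n\lg n\,\mu(\lambda))$. ∎

From now on we only have to check exact identities and the norms of exact quantities.

## 3. Approximate polynomial division

**Lemma 4 (Expansion of a fraction).** *Let $p$ be monic of degree $n$, and let $f$ be a Laurent polynomial with exponents in $[-n,n]$. If $\|p\|,\|f\|\le4/3$, then a bounded program of $k+1$ rounds of product steps computes $[f/p]_{-n}^0$.*

*Proof.* Write $[\,\cdot\,]$ for $[\,\cdot\,]_{-n}^0$ and put $e=1-x^{-n}p$. Compute
$$g_0=[x^{-n}f],\quad e_0=e,\qquad g_{h+1}=[g_h+g_he_h],\quad e_{h+1}=[e_h^2]\qquad(0\le h<k).$$
No positive powers occur, so discarded terms never affect retained ones. By induction,
$$e_h=[e^{2^h}],\qquad g_h=\Big[x^{-n}f\sum_{j<2^h}e^j\Big].$$
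Lemma 1 gives $\|e_h\|\le\frac13$ and $\|g_h\|\le\frac43\cdot\frac32=2$. Finally, $e^j$ has only powers $\le-j$ and $2^k>n$, so $g_k=[f/p]$. ∎

This lemma already gives the division estimate of [12]. We include it here, although the later sections do not use it.

**Theorem 5.** *Let $\tau_1,\rho\ge0$ be integers. Let $s$ be a polynomial with $\deg s\le2n$ and $\|s\|_\infty\le2^{\tau_1}$. Let $t$ be monic of degree $n$, and let $2^\rho$ bound either its roots or its coefficients in modulus. Write $s=tq+r$ with $\deg r<n$. If*
$$\lambda\ge\ell+\tau_1+2n\rho+8(n+1)\lg n+13,$$
*then from $\lambda$-approximations of $s$ and $t$ we can compute $\ell$-approximations of $q$ and $r$ in $\mathcal O_B(n\lg^2n\,\mu(\lambda))$.*

*Proof.* Put $R=2^{\rho+k+2}$, $S=2^{\tau_1+1}R^{2n}$, $\hat s=s(Rx)/S$ and $\hat t=t(Rx)/R^n$. Summing geometric series shows that $\|\hat s\|\le1$ and that $\hat s$ and the monic $\hat t$ are known within $2^{-\lambda}$ in norm. Also $\|\hat t\|\le4/3$. For a root bound this is Lemma 1(a), and for a coefficient bound it follows from $2^\rho\sum_{j\ge1}R^{-j}\le1/3$.

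The quotient and remainder of $\hat s$ by $\hat t$ are
$$\hat q=x^n\big[x^{-n}\hat s/\hat t\,\big]_{-n}^0,\qquad\hat r=[\hat s-\hat t\hat q]_0^{n-1}.$$
By Lemma 4, a bounded program of $k+3$ rounds computes them from $x^{-n}\hat s$, $\hat s$ and $\hat t$. Since $q(Rx)=SR^{-n}\hat q$ and $r(Rx)=S\hat r$, Lemma 3 gives the coefficients of $q$ and $r$ within $S\,16^{k+3}2^{-\lambda}\le2^{-\ell}$. ∎

**Remark 6.** The precision in [12, Theorem 11] is
$$\ell+\tau_1+12\tau_2\lg n+80\lg^2n+10(\rho+1)n\lg n+30,$$
where $\|t\|_\infty\le2^{\tau_2}$. This exceeds our requirement. For $\rho\ge1$ it is $\mathcal O(\ell+\tau_1+(\tau_2+n\rho)\lg n)$, so we also obtain the cost stated there. That statement calls $2^\rho$ a coefficient bound, while its proof uses a root bound, so we have allowed both.

The same statement lists the size bounds $\|q\|_\infty\le2^{n+\lg n+1+n\rho+\tau_1}$ and $\|r\|_\infty\le2^{3n+\lg n+1+n\rho+\tau_1}$. We do not prove these, because they do not hold as stated. Take $s=x^{2n}$.

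- With a root bound, $t=(x-2^\rho)^n$ gives $|q(0)|=\binom{2n-1}{n}2^{n\rho}$ and $|r(0)|=2^{n\rho}|q(0)|$. Both bounds fail for $\rho=2$ and large $n$.
- With a coefficient bound, $t=x^n-2^\rho(x^{n-1}+1)$ gives $|r(0)|>2^{(n+1)\rho}$. The second bound fails for large $\rho$.

Our proof gives $\|q\|_\infty\le2SR^{-n}$ and $\|r\|_\infty\le3S$ instead.

## 4. Multipoint polynomial evaluation

Let $a_0,\dots,a_{n-1}$ be small knots and $p=\prod_i(x-a_i)$. Halve the set of indices recursively, as evenly as possible. This gives a binary tree of height at most $k$. The nodes of one level are disjoint sets, so each round below handles $\mathcal O(n)$ coefficients.

**Lemma 7 (Fan-in process).** *Let $\sum_i|w_i|\le1$. A bounded program of at most $2k$ rounds of product steps computes $p_I$ for every node $I$, and also*
$$P=\sum_iw_i\,\frac{p}{x-a_i}.$$
*Moreover, $\|P\|\le4/3$. If all $w_i=1/N$, then $P=p'/N$.*

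*Proof.* Put $P_I=\sum_{i\in I}w_i\,p_{I\setminus\{i\}}$. One round gives the leaves, $p_{\{i\}}=x-a_i$ and $P_{\{i\}}=w_i$. If $I$ has children $J$ and $J'$, then
$$p_I=p_Jp_{J'},\qquad P_I=P_Jp_{J'}+P_{J'}p_J .$$
So at most $k$ further rounds reach the root. By Lemma 1(a), all $p_I$ and $P_I$ have norm at most $4/3$. ∎

**Lemma 8 (Fan-out process).** *Let $f$ be a polynomial with $\deg f\le n$ and $\|f\|\le4/3$. A bounded program of at most $5k$ rounds of product steps computes $f(a_0),\dots,f(a_{n-1})$ from $f$ and the knots.*

*Proof.* Compute all $p_I$ in $k+1$ rounds, as above. For each node put
$$W_I=[f/p_I]_{-|I|}^{-1}.$$
Lemma 1 gives $\|W_I\|\le\frac43\cdot\frac32=2$. Lemma 4 and one truncation give $W_I$ at the root in $k+2$ rounds.

Let $I$ have children $J$ and $J'$. Then $f/p_J=(f/p_I)\,p_{J'}$, and $p_{J'}$ is a polynomial of degree $|J'|$. Hence the coefficients of $x^{-1},\dots,x^{-|J|}$ in $f/p_J$ involve only those of $x^{-1},\dots,x^{-|I|}$ in $f/p_I$. That is,
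$$W_J=[W_I\,p_{J'}]_{-|J|}^{-1}.$$
So at most $k$ rounds reach the leaves. Since $f/(x-a_i)$ differs from $f(a_i)/(x-a_i)$ by a polynomial, one more round gives $xW_{\{i\}}=f(a_i)$. The total is at most $3k+4\le5k$ rounds. ∎

## 5. Lagrange interpolation

**Lemma 9.** *Let the knots be small, with $|p'(a_i)|\ge N\delta$, and let $|y_i|\le1/N$ for all $i$. Let $F$ be the polynomial of degree less than $n$ with $F(a_i)=y_i$. Then $\|N\delta F\|\le4/3$, and a bounded program of at most $10k$ rounds computes $N\delta F$. Only one round contains quotient steps.*

*Proof.* Compute $p'/N$ by Lemma 7 and its values at the knots by Lemma 8. One round of quotient steps gives
$$w_i=\frac{\delta y_i}{p'(a_i)/N},\qquad\text{with}\quad|w_i|\le|y_i|\le1/N .$$
Apply Lemma 7 with these weights. Its result $P$ has degree less than $n$, and $P(a_i)=w_ip'(a_i)=N\delta y_i$. Hence $P=N\delta F$. We have used at most $2k+5k+1+2k\le10k$ rounds. ∎

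## 6. Solution of a Cauchy linear system of equations

**Problem 1.** Given $\mathbf r\in\mathbb C^n$ and $2n$ distinct knots $s_i,t_j\in\mathbb C$, find $\mathbf v$ with $C(\mathbf s,\mathbf t)\,\mathbf v=\mathbf r$.

Write $p_{\mathbf s}=\prod_i(x-s_i)$ and $p_{\mathbf t}=\prod_j(x-t_j)$. The polynomial $F=\sum_jv_j\,p_{\mathbf t}/(x-t_j)$ has degree less than $n$ and satisfies
$$F(s_i)=r_i\,p_{\mathbf t}(s_i),\qquad F(t_j)=v_j\,p'_{\mathbf t}(t_j).\tag{1}$$
So we evaluate, interpolate and evaluate again. In matrix terms this is the classical factorization [11, Section 3.6]
$$C(\mathbf s,\mathbf t)^{-1}=\operatorname{diag}\big(1/p'_{\mathbf t}(t_j)\big)\,V_{\mathbf t}\,V_{\mathbf s}^{-1}\operatorname{diag}\big(p_{\mathbf t}(s_i)\big).$$

**Theorem 10.** *Let $\tau,\tau_3,\sigma\ge0$ be integers such that, for all $i$,*
$$|s_i|,|t_i|\le2^\tau,\qquad|r_i|\le2^{\tau_3},\qquad|p'_{\mathbf s}(s_i)|,\ |p'_{\mathbf t}(t_i)|\ge2^{(n-1)\tau-\sigma}.$$
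*Let the input of Problem 1 be given by $\lambda$-approximations, where*
$$\lambda\ge\ell+\tau+\tau_3+4\sigma+110\,n\lg n.\tag{2}$$
*Then we can compute an $\ell$-approximation of $\mathbf v$ in $\mathcal O_B(n\lg^2n\,\mu(\lambda))$, using numbers of $\mathcal O(\lambda)$ bits.*

*Proof.* Put
$$R=2^{\tau+k+2},\qquad S=2^{\tau_3+k},\qquad\delta=2^{-\sigma-n(k+2)}.$$
Divide the knots by $R$ and divide $\mathbf r$ by $S$. This does not increase the input errors. It multiplies the matrix by $R$, and so divides the solution by $RS$. We keep the same letters for the scaled data. The knots are now small, $|r_i|\le1/N$, and
$$|p'_{\mathbf s}(s_i)|,\ |p'_{\mathbf t}(t_i)|\ge2^{-\sigma-(n-1)(k+2)}\ge N\delta .$$

Run the following program.

1. Compute $p_{\mathbf t}$ and $p'_{\mathbf t}/N$ by Lemma 7. Both have norm at most $4/3$.
2. Compute all $p_{\mathbf t}(s_i)$ by Lemma 8, and then $y_i=r_ip_{\mathbf t}(s_i)$. Since all $|s_i-t_j|\le1$, we have $|y_i|\le1/N$.
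3. Apply Lemma 9 at the knots $s_i$. By (1) the result is $P=N\delta F$, and $\|P\|\le4/3$.
4. Evaluate $P$ and $p'_{\mathbf t}/N$ at all $t_j$, by two parallel applications of Lemma 8.
5. Form the quotients $\delta P(t_j)\big/\big(p'_{\mathbf t}(t_j)/N\big)$. By (1) they equal $(N\delta)^2v_j$.

The program is bounded. It has at most $2k+(5k+1)+10k+5k+1\le23k$ rounds, two of which contain quotient steps. To recover the original solution, we multiply its output by $RS/(N\delta)^2=2^{\tau+\tau_3+2}\delta^{-2}$, which is an exact shift. By Lemma 3 the final error is at most
$$2^{\tau+\tau_3+2}\,\delta^{-4}\,16^{23k}\,2^{-\lambda}=2^{-\lambda+\tau+\tau_3+4\sigma+4n(k+2)+92k+2}.$$
Since $n,k\ge2$, we have $4n(k+2)+92k+2\le55nk\le110\,n\lg n$. By (2) the displayed quantity is at most $2^{-\ell}$, which also verifies the hypothesis $\varepsilon\le1$ of Lemma 3. That lemma gives the cost and the length of the numbers. ∎

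It remains to express the hypothesis in the parameters of [12]. Write
$$\Delta_i(\mathbf s)=\min_{j\ne i}|s_i-s_j|,\qquad\Delta_i(\mathbf t)=\min_{j\ne i}|t_i-t_j|,\qquad\Delta(\mathbf s,\mathbf t)=\min_{i,j}|s_i-t_j| .$$

**Corollary 11 (Pan and Tsigaridas [12, Theorem 26]).** *Let $n\ge2$, $|s_i|\le2^{\tau_1}$, $|t_i|\le2^{\tau_2}$ and $|r_i|\le2^{\tau_3}$, where $\tau_1,\tau_2,\tau_3\ge0$ and $\tau_1+\tau_2\ge1$. Let the input of Problem 1 be given by $\lambda$-approximations, where*
$$\begin{aligned}\lambda={}&\ell+630(\tau_1+\tau_2)\,n\lg n+32\tau_3\lg n-35\\&-35\lg n\,\lg\prod_j\Delta_j(\mathbf s)-5\lg\prod_j\Delta_j(\mathbf t)-25\lg\Delta(\mathbf s,\mathbf t).\end{aligned}$$
*Then we can compute an $\ell$-approximation of $\mathbf v$ in $\mathcal O_B(n\lg^2n\,\mu(\lambda))$, using numbers of $\mathcal O(\lambda)$ bits. With fast integer multiplication this is $\mathcal O_B(n\lambda)$ up to logarithmic factors.*

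*Proof.* Put $\tau=\lceil\max(\tau_1,\tau_2)\rceil$, so that $1\le\tau\le2(\tau_1+\tau_2)$. No distance between knots exceeds $2^{\tau+1}$. Hence the sums
$$A=\sum_j\lg\frac{2^{\tau+1}}{\Delta_j(\mathbf s)},\qquad B=\sum_j\lg\frac{2^{\tau+1}}{\Delta_j(\mathbf t)}$$
have nonnegative terms, and
$$|p'_{\mathbf s}(s_i)|\ge\prod_{j\ne i}\Delta_j(\mathbf s)\ge2^{(n-1)\tau-A}.$$
The same holds for $\mathbf t$ with $B$. So Theorem 10 applies with $\sigma=\lceil A+B\rceil$ and with $\lceil\tau_3\rceil$ in place of $\tau_3$, provided that (2) holds.

Write $M=n\tau\lg n\ge2\tau\ge2$. The right side of (2) is at most $\ell+\tau_3+4(A+B)+113M$. On the other hand,
$$-\lg\prod_j\Delta_j(\mathbf s)\ge A-2n\tau,\qquad-\lg\prod_j\Delta_j(\mathbf t)\ge B-2n\tau,\qquad\lg\Delta(\mathbf s,\mathbf t)\le2\tau .$$
Therefore, term by term,
$$\begin{aligned}\lambda&\ge\ell+315M+\tau_3-18M+(35A-70M)+(5B-10M)-25M\\&\ge\ell+\tau_3+4(A+B)+192M .\qquad∎\end{aligned}$$

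**Remark 12 (On the hypotheses).** The algorithm need not know the separation of the knots. Given $\ell,\lambda,\tau,\tau_3$, it can use the largest integer $\sigma$ allowed by (2), because the hypothesis on the derivatives weakens as $\sigma$ grows.

The conditions on $n$ and the $\tau_i$ in Corollary 11 are left implicit in [12], and some such convention is necessary. For $n=1$ the stated cost is zero. For $\tau_1=\tau_2=\tau_3=0$, $\mathbf s=(1,-1)$ and $\mathbf t=(\sqrt{-1},-\sqrt{-1})$, the formula gives $\lambda<\ell-100$. A $\lambda$-approximation of $\mathbf r$ then cannot determine $\mathbf v$ within $2^{-\ell}$.
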